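# Shapley Values and Probabilistic Query Evaluation: Separations and Equivalences

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value is a standard measure of how much a database fact contributes to a query answer. Deutch, Frost, Kimelfeld and Monet reduced its computation to probabilistic query evaluation, and asked whether the converse reduction exists for every Boolean query. We show that it does not. For a simple constant-free query, Shapley values are computable in polynomial time while probabilistic evaluation is #P-hard. For a second, monotone query, Shapley values are tractable although even unweighted model counting is #P-hard. A variant of this query rules out the converse reduction with no complexity assumption. The constructions perturb an easy query in directions that Shapley values fail to detect. Finally, we show that Shapley values do recover model counts for every query that is both monotone and generic.

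## 1 Introduction

**Shapley values of database facts.** A Boolean query defines a cooperative game whose players are the facts of a database. Livshits et al. (2021) proposed the Shapley value of this game as an explanation of the query answer. It is the database counterpart of Data Shapley, with the query as the utility function.

**Probabilistic evaluation: the standard route to Shapley values.** Probabilistic query evaluation (PQE) asks for the probability that a query holds when facts are kept independently at random. Deutch et al. (2022) reduced Shapley computation to PQE for every query. Their Open Problem 1, which is also Open Problem 1 in the survey of Bertossi et al. (2023), asks for the converse:

> For every Boolean query $q$, is there a polynomial-time Turing reduction from $\mathrm{PQE}(q)$ to $\mathrm{Shapley}(q)$?

**Motivation.** A positive answer would transfer every hardness result for probabilistic databases to Shapley values. The progress we know of has all been in this direction. Model counting reduces to Shapley computation for function classes closed under OR-substitution (Kara et al., 2024) and for connected homomorphism-closed queries (Bienvenu et al., 2024). PQE reduces to *expected* Shapley values (Karmakar et al., 2024).

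A reason for doubt comes from data selection. Wang et al. (2024) add an element of the null space of the Shapley map to a utility function, reversing a comparison between datasets without changing any score. We use this idea to hide a hard counting problem. The new difficulty is that a reduction can request Shapley values on any database it likes, and these values together determine the query up to a constant. Our perturbations therefore need to be *either invisible or easy to account for* on each input.

We obtain three results.

**A negative answer to the open problem.** A query built from two uniqueness constraints and a parity test has tractable Shapley values and #P-hard PQE (Theorem 2).

**Can Shapley values miss even the model count?** There is a monotone query with tractable Shapley values and #P-hard model counting. A decidable variant answers the open problem unconditionally (Theorem 3 and Corollary 4).

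**A condition under which counting is recovered.** These monotone queries read their constants as integers. Some such dependence is necessary: for every generic monotone query, Shapley computation is equivalent to fixed-size generalized model counting (Theorem 5).

## 2 Background

**Set-up.** A database is a finite set of facts over a fixed finite schema. As in Deutch et al. (2022), a Boolean query is a map $q$ from databases to $\{0,1\}$. It is *monotone* if adding facts never decreases it. It is *generic* if, for some finite set $C$ of constants, it is invariant under every permutation of the constants that fixes $C$ pointwise. The query is always fixed, and $\le$ denotes polynomial-time Turing reducibility.

**Shapley values.** The input is a database split into exogenous facts $D_{\rm ex}$ and endogenous facts $D_{\rm en}$. With $d=|D_{\rm en}|$, the problem $\mathrm{Shapley}(q)$ asks, for a given $f\in D_{\rm en}$, for

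$$\phi_f(q)=\sum_{E\subseteq D_{\rm en}\setminus f}\frac{|E|!\,(d-1-|E|)!}{d!}\,\big[q(D_{\rm ex}\cup E\cup f)-q(D_{\rm ex}\cup E)\big].$$

This formula is linear in $q$, and we also apply it to real-valued functions. Replacing its coefficients by 1 defines $\mathrm{Banzhaf}(q)$.

**Counting problems.**

- $\mathrm{MC}(q)$: count the subsets of a database that satisfy $q$.
- $\mathrm{FGMC}(q)$: given $k$, count the size-$k$ sets $E\subseteq D_{\rm en}$ with $q(D_{\rm ex}\cup E)=1$.
- $\mathrm{PQE}(q)$: given a rational probability for each fact, compute the probability of $q$ when facts are kept independently.

For every $q$ we have

$$\mathrm{Shapley}(q)\le\mathrm{FGMC}(q)\le\mathrm{PQE}(q),\tag{1}$$

and $\mathrm{FGMC}(q)$ is equivalent to $\mathrm{PQE}(q)$ restricted to inputs whose probabilities lie in $\{t,1\}$ for some $t$ (Deutch et al., 2022, Proposition 3.1; Bienvenu et al., 2024, Proposition 3.3). Both $\mathrm{MC}(q)$ and $\mathrm{Banzhaf}(q)$ reduce directly to $\mathrm{FGMC}(q)$.

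## 3 Why Can Probabilistic Evaluation Be Harder than Shapley Computation?

### 3.1 A Query on Two Binary Relations

Let $R,R'$ be binary relations. Call a pair $(u,v)$ *double* if it belongs to both, and *single* if it belongs to exactly one.

**Definition 1.** A database is *consistent* if no two double pairs have the same first component and no two single pairs have the same second component. The query $q_\oplus$ holds when exactly one of the following is true: the database is consistent, or it has an odd number of $R'$-facts.

This query is generic, mentions no constants, and can be evaluated in polynomial time.

### 3.2 Analysis

**Theorem 2.** *The problems $\mathrm{FGMC}(q_\oplus)$ and $\mathrm{Shapley}(q_\oplus)$ are in FP. The problem $\mathrm{PQE}(q_\oplus)$ is #P-hard, even when every probability is $1/2$ or $2/3$.*

**Underlying reasoning.** The query is the parity test plus the signed perturbation $h=\mathbf 1[\text{consistent}]\,(-1)^{|R'|}$. Suppose $R(u,v)$ and $R'(u,v)$ have probabilities $p$ and $p'$, where an absent fact has probability 0. Table 1 lists the signed weights of the three states of the pair.

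| State | Signed weight | Vanishes when |
|---|---|---|
| empty | $e=(1-p)(1-p')$ | either fact is certain |
| double | $a=-pp'$ | either fact is absent |
| single | $b=p-p'$ | the probabilities agree |

*Table 1: At least one weight vanishes whenever $p,p'\in\{0,t,1\}$.*

The two single states cancel whenever the two facts are treated symmetrically. On the inputs needed for Shapley computation, each pair therefore has at most two surviving states, and the sum is tractable. With two different probabilities strictly between 0 and 1, all three states survive and can encode a permanent. The proof is in Appendix B.1.

**Remark 1.** Unless $\mathrm{FP}=\#\mathrm P$, Theorem 2 answers the open problem negatively. This assumption is unavoidable for polynomial-time queries, since their PQE problem lies in $\mathrm{FP}^{\#\mathrm P}$.

## 4 Can Shapley Values Miss the Model Count?

Theorem 2 separates the last two problems in (1). We now separate the first two, using a monotone query.

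**Theorem 3.** *For every language $L\subseteq\{0,1\}^*$ there is a monotone Boolean query $q_L$, over one unary relation with integer constants, with the following properties.*

1. *Both $q_L$ and $\mathrm{Shapley}(q_L)$ are computable in polynomial time with an oracle for membership in $L$.*
2. *Given $m\in\{4^8,4^9,\dots\}$ in unary and a string $\pi$, the number of words of $L$ with length $m$ and prefix $\pi$ is computable in polynomial time with one call to $\mathrm{MC}(q_L)$.*

So Shapley computation is no harder than *checking* a witness, while model counting can *count* witnesses.

**Corollary 4.**

*(a) There is a monotone polynomial-time query $q$ such that $\mathrm{Shapley}(q)$ is in FP, while $\mathrm{MC}(q)$, $\mathrm{Banzhaf}(q)$ and $\mathrm{PQE}(q)$ are #P-hard.*

*(b) Unconditionally, there is a decidable monotone query $q$ such that neither $\mathrm{MC}(q)$ nor $\mathrm{PQE}(q)$ reduces to $\mathrm{Shapley}(q)$ in polynomial time.*

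**Underlying reasoning.** We construct

$$q_L=q_\varnothing+\sum_{w\in L}h_w,$$

where $q_\varnothing$ is tractable and $h_w$ takes values in $\{-1,0,1\}$. Each $h_w$ shifts the model count by a nonzero amount that depends only on $|w|$. Yet $h_w$ lies in the null space of the Shapley map, and it stays there when a limited number of facts are deleted or made exogenous.

An input can expose $h_w$ by fixing more facts. We lay out the support of $h_w$ according to an error-correcting encoding of $w$, so that such an input is compatible with only a short, efficiently computable list of words. The algorithm handles these words one at a time. Appendices B.2 and B.3 give the proofs.

## 5 When Do Shapley Values Recover Model Counts?

The query $q_\oplus$ is generic but not monotone, and $q_L$ is monotone but not generic. The separation of Section 4 disappears when both properties hold.

**Theorem 5.** *For every generic monotone Boolean query $q$, the problems $\mathrm{Shapley}(q)$ and $\mathrm{FGMC}(q)$ are polynomial-time equivalent.*

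Genericity supplies many interchangeable facts, and monotonicity supplies an extension of the input on which the answer is known. Shapley values of the interchangeable facts let us work back from that extension to the input. See Appendix B.4.

## 6 Conclusion & Limitations

Probabilistic query evaluation does not reduce to Shapley computation in general. Unless $\mathrm{FP}=\#\mathrm P$, neither reduction in (1) can be reversed for all polynomial-time queries.

**Limitations.** All results concern exact computation. The queries $q_L$ are artificial, and their polynomial overheads are large. The query in Corollary 4(b) is decidable, but we do not claim that it can be evaluated in polynomial time.

**Future works.** We do not know whether PQE reduces to Shapley computation for all generic monotone queries. By Theorem 5, this is the question of whether a single probability, together with certain facts, can simulate arbitrary probabilities. We also leave open whether there is a first-order counterexample.

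## A Extended Related Works

### A.1 From Shapley Values to Counting

Aziz et al. (2009) derive Banzhaf values from Shapley–Shubik values for representations of simple games that allow suitable players to be added. Kara et al. (2024) obtain model counts through OR-substitutions, which in general change the query. Corollary 4 shows that closure assumptions of this kind cannot simply be dropped.

Bienvenu et al. (2024) give query-preserving reductions for homomorphism-closed queries under connectivity or decomposability conditions. Theorem 5 builds on their use of copies of a satisfying database. Kenig and Suciu (2021) prove that probabilities in $\{0,1/2,1\}$ already make every unsafe union of conjunctive queries hard. Theorem 2 shows that hardness need not survive this restriction for other queries.

### A.2 Null Spaces and Other Tools

The null-space argument of Wang et al. (2024) uses the basis of Yokote et al. (2016). Amer et al. (2003) and Fried (2026) study games that are invisible to all semivalues. These works concern the information carried by the scores of one game, whereas we must handle adaptive requests on all databases.

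Appendix B.2 uses two standard tools: ramp secret sharing (Shamir, 1979; Blakley and Meadows, 1984) and list decoding of Reed–Solomon codes concatenated with Hadamard codes (Sudan et al., 2001). Corollary 4(b) uses the diagonalization of Baker et al. (1975).

## B Deferred Proofs

### B.1 Proof of Theorem 2

We have $q_\oplus=\mathbf 1[|R'|\text{ odd}]+h$. The probability that $|R'|$ is odd equals $\frac12\big(1-\prod(1-2p')\big)$, with the product over all $R'$-facts. It remains to study $\mathbb E[h]$.

Introduce commuting variables $\varepsilon_u$ for first components and $\eta_v$ for second components, with $\varepsilon_u^2=\eta_v^2=0$. Let $\Lambda$ map an expression to the sum of the coefficients of its squarefree monomials. This map is linear, and it is multiplicative on expressions in disjoint sets of variables. With the weights of Table 1,

$$\mathbb E[h]=\Lambda\Big(\prod_{(u,v)}\big(e_{uv}+a_{uv}\varepsilon_u+b_{uv}\eta_v\big)\Big).\tag{2}$$

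Indeed, expanding the product chooses a state for each pair, and a variable repeats exactly when the choice is inconsistent.

**Tractability.** By Section 2, it suffices to evaluate (2) when all probabilities lie in $\{0,t,1\}$. Call a pair *linking* if $ab\ne0$. Its two probabilities are then nonzero and distinct, so one of them is 1 and $e=0$.

Every non-linking factor involves at most one variable. After removing scalars, we can collect these factors into one factor $c_\xi+c'_\xi\xi$ for each variable $\xi$.

Form a graph on the variables, with an edge $\varepsilon_u\eta_v$ for each linking pair. Expression (2) factors over its connected components. In a component with $s$ vertices, the nonzero terms in the product of the linking factors correspond to injective assignments of an endpoint to each edge. There are three cases.

- With more than $s$ edges, there is no such assignment.
- With $s$ edges, the component has one cycle, and there are two assignments.
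- With $s-1$ edges, it is a tree, and there is one assignment for each choice of the unassigned vertex.

These assignments can be listed in polynomial time. Each contributes the product of its edge coefficients, of $c_\xi$ over assigned vertices, and of $c_\xi+c'_\xi$ over unassigned vertices. Hence (2) is computable in polynomial time.

**Hardness.** Take a bipartite graph with $k\ge1$ vertices on each side and edge set $E$. For each edge $(u,v)$, give $R(u,v)$ probability $2/3$ and $R'(u,v)$ probability $1/2$. Its factor in (2) is

$$\tfrac16(1-2\varepsilon_u+\eta_v)=\tfrac16(1-2\varepsilon_u)(1+\eta_v)(1+2\varepsilon_u\eta_v).$$

For each right vertex $v$, add $\deg(v)+1$ facts $R'(u',v)$ of probability $1/2$, each with a fresh $u'$. Each has factor $\frac12(1-\eta_v)$. Since $(1+\eta_v)(1-\eta_v)=1$,

$$\mathbb E[h]=\frac{1}{12^{|E|}\,2^{k}}\;\Lambda\Big(\prod_u\big(1-2\deg(u)\varepsilon_u\big)\prod_v(1-\eta_v)\prod_{(u,v)\in E}(1+2\varepsilon_u\eta_v)\Big).$$

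The last product expands as a sum over matchings. An unmatched right vertex contributes $\Lambda(1-\eta_v)=0$, and a perfect matching contributes $2^k$. Therefore

$$\Pr[q_\oplus]=\frac12+\frac{\#\{\text{perfect matchings}\}}{12^{|E|}}.$$

Counting perfect matchings in bipartite graphs is #P-hard (Valiant, 1979). ∎

### B.2 Proof of Theorem 3

We use one external result.

**List decoding** (Sudan, 1997, with the root finding of Roth and Ruckenstein, 2000). *Let $K$ be a finite field. Given $P$ distinct points of $K^2$ and integers $m\ge1$ and $g>2\sqrt{mP}$, one can list all polynomials of degree at most $m$ through at least $g$ of the points, deterministically and in time polynomial in $P$, $m$ and $|K|$.*

#### The baseline query

Facts are arranged in levels $\ell=1,2,\dots$. At level $\ell$ put

$$m=4^{\ell+7},\qquad n=4m^8,\qquad r=4m^7,\qquad M=12r.$$

Let $K$ and $G$ be fields of orders $m^4$ and $m^9$. We fix their representations, bases and orderings by exhaustive search in time polynomial in $m$.

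The level has two *selector* facts $s_\ell,s'_\ell$. It also has $m$ *register cells* and $n$ *code cells*, the latter indexed by $K\times K\times\mathbb F_4$. A cell consists of four facts $c_0,c_1,c_2,c_2'$, with weights $2,2,1,1$. It *holds* the symbol $0$, $1$ or $2$ in a database if its present facts are exactly $\{c_0\}$, $\{c_1\}$ or $\{c_2,c_2'\}$, respectively. All three patterns have weight 2, but the last contains one more fact.

Each fact is stored in the unary relation as an integer encoding its label. Integers that encode no label are ignored.

To evaluate $q_\varnothing(S)$, find the least $\ell$ for which $S\cap\{s_\ell,s'_\ell\}\ne\{s'_\ell\}$. Return 0 if neither selector is present, and 1 if both are. Otherwise we say that $S$ *selects* level $\ell$. In that case let $W$ be the total weight of its level-$\ell$ cell facts, and return

- 1 if $W>2(n+m)$;
- 0 if $W<2(n+m)$;
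- the number of its level-$\ell$ facts of type $c_1$, modulo 2, if $W=2(n+m)$.

The problem $\mathrm{PQE}(q_\varnothing)$ is in FP. On a database $D$, the search for $\ell$ stops by level $|D|+1$, and the selectors are independent of the cells. The joint distribution of weight and parity at each level is computed by dynamic programming. By Section 2, $\mathrm{Shapley}(q_\varnothing)$ and $\mathrm{MC}(q_\varnothing)$ are also in FP.

#### The perturbations

Fix a level $\ell$. Let $V$ consist of its cell facts and the selectors of levels $1,\dots,\ell$. Put

$$N=|V|=4(n+m)+2\ell,\qquad j_0=\ell+m+\tfrac54n,\qquad J=j_0-5r,\qquad J'=N-j_0-5r.$$

Here $J>0$, $J'\ge M$ and $J+M\le N$. For $0\le k\le M$, define

$$\omega_k=\frac{(J+M)!}{(J+k)!}\cdot\frac{J'!}{(J'-k)!}.$$

This is a product of $M$ positive integers, each at most $N<|G|$. Thus $\omega_k<|G|^M$.

For $w\in\{0,1\}^m$, let $P_w(x)=\sum_i w_ix^{i-1}\in K[x]$. Label the four elements of $\mathbb F_4$ by $0,1,2,*$. The *role* of the code cell $(x,y,z)$ under $w$ is the label of

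$$\mathrm{Tr}_{K/\mathbb F_4}\big(yP_w(x)\big)+z.$$

Each role occurs $n/4=m^8$ times. Let $\lambda=\log_2|G|=9\log_2m$. Split the cells of role $*$, in order, into $M$ *control* cells, $\lambda(M+r)$ *share* cells, and $B$ remaining *balance* cells. Since $m\ge2^{16}$, we have $(14+13\lambda)r\le m^8$, so $B>r$.

A binary string in the share cells represents $M+r$ elements of $G$. Regard them as the values, at fixed distinct points, of a polynomial of degree less than $M+r$. Its $M$ highest coefficients, written in a fixed $\mathbb F_2$-basis and concatenated, form an integer in $[0,|G|^M)$. We call this integer the *secret*.

Let $T_w$ be the family of sets $S\subseteq V$ that select level $\ell$ and satisfy the following conditions.

1. The register cells hold $w$, and each code cell of role $0$, $1$ or $2$ holds its role.
2. Each control cell holds 0 or 2. Write $k$ for the number that hold 2.
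3. Each share or balance cell holds 0 or 1, and the secret is less than $\omega_k$.
4. The total number of cells holding 1 is congruent to $k$ modulo 2.

Such a set has size $j_0+k$ and weight $2(n+m)$. For any database $S$, put $h_w(S)=(-1)^k$ if $S\cap V\in T_w$, and $h_w(S)=0$ otherwise. Put $h_w=0$ for words whose length belongs to no level, and define

$$q_L=q_\varnothing+\sum_{w\in L}h_w.$$

**Lemma 6.** *The function $q_L$ is a monotone Boolean query, computable in polynomial time with an oracle for $L$.*

*Proof.* The selectors and the register determine $w$, so at most one $h_w(S)$ is nonzero. In that case $q_\varnothing(S)=k\bmod 2$ by condition 4, and adding $(-1)^k$ flips this value. Conditions 1–4 can be checked in polynomial time.

Let $F_\ell$ be the resulting function of the level-$\ell$ cell facts when that level is selected. It is 0 below weight $2(n+m)$ and 1 above it. Since all weights are positive, $F_\ell$ is monotone whatever its values at ties. Finally, $q_L=Q_1$, where

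$$Q_\ell=(s_\ell\wedge s'_\ell)\vee(s_\ell\wedge F_\ell)\vee(s'_\ell\wedge Q_{\ell+1}).$$

This recursion is monotone and terminates on finite databases. ∎

#### Computing Shapley values

A *restriction* is a pair $\rho=(X,Z)$ of disjoint subsets of $V$. A set $S$ *agrees* with $\rho$ if $X\subseteq S\subseteq V\setminus Z$. Define

$$I_w(X,Z)=\sum_{S\text{ agrees with }\rho}h_w(S)\,\frac{(|S|-|X|)!\,(N-|S|-|Z|)!}{(N-|X|-|Z|+1)!}.$$

For an input $D=D_{\rm ex}\cup D_{\rm en}$, take $X=D_{\rm ex}\cap V$ and $Z=V\setminus D$. Facts outside $V$ are null players of $h_w$. They have value zero, and deleting them does not change other Shapley values. For $f\in D_{\rm en}\cap V$, the definition of the Shapley value gives

$$\phi_f(h_w)=I_w(X\cup f,Z)-I_w(X,Z\cup f).\tag{3}$$

A cell is *touched* if it meets $X\cup Z$. A restriction is *light* if it touches at most $r$ code cells, and *heavy* otherwise.

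**Lemma 7 (Null space under restrictions).** *If $\rho$ is light, then $I_w(\rho)=0$ for every $w$.*

*Proof.* The touched share cells lie within some $r$ of the $M+r$ field elements. Any values of these $r$ elements, together with any secret, determine exactly one share string, by interpolation of the $r$ lowest coefficients. So every secret arises from the same number of share strings agreeing with $\rho$.

At least one balance cell is untouched. Hence, whatever the other cells hold, condition 4 is met by exactly half of the agreeing balance strings.

It follows that each agreeing control string with $k$ twos extends to exactly $c\,\omega_k$ agreeing members of $T_w$. Here $c\ge0$ depends only on $\rho$ and $w$. Thus $I_w(\rho)$ is a constant multiple of

$$\sum_{\text{agreeing control strings}}(-1)^k\,\frac{(j_0+k-|X|)!}{(J+k)!}\cdot\frac{(N-j_0-k-|Z|)!}{(J'-k)!}.\tag{4}$$

We have $|X|+|Z|\le4r+4m+2\ell\le5r$. The two quotients are therefore polynomials in $k$, of degrees $5r-|X|$ and $5r-|Z|$. Their product has degree at most $10r$.

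At least $M-r=11r$ control cells are untouched. Summing over these cells in (4) takes a finite difference of order at least $11r$, which annihilates the product. ∎

**Lemma 8 (Short lists).** *Given a heavy restriction $\rho$, one can compute in time polynomial in $m$ a list containing every $w$ with $I_w(\rho)\ne0$.*

*Proof.* Each fact of a cell belongs to exactly one of the three patterns. A touched cell is therefore prevented from holding at least one symbol. Choose one such *forbidden* symbol for each touched code cell.

For $x\in K$, let $N_x$ be the number of touched cells with first index $x$. Let $A_x$ be the set of $u\in K$ such that $\mathrm{Tr}(yu)+z$ avoids the forbidden symbol at every touched cell $(x,y,z)$. These sets can be computed by enumeration. If $I_w(\rho)\neq0$, some member of $T_w$ agrees with $\rho$, and condition 1 gives $P_w(x)\in A_x$ for all $x$.

Suppose $A_x\neq\varnothing$ and choose $(y,z)$ uniformly. The values $\mathrm{Tr}(yu)+z$, for $u\in A_x$, are uniform and pairwise independent. The number equal to a given symbol has mean $|A_x|/4$ and variance $3|A_x|/16$. By Chebyshev's inequality, it is zero with probability at most $3/|A_x|$. There are three possible forbidden symbols and $4m^4$ pairs $(y,z)$, so

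$$N_x\,|A_x|\le36m^4.$$

Call $x$ *good* if $N_x\ge2m^3$. Then $|A_x|\le18m$. The other values of $x$ account for fewer than $2m^7$ touched cells. More than $4m^7$ code cells are touched and $N_x\le 4m^4$, so the number $g$ of good values exceeds $m^3/2$.

Consider the points $(x,u)$ with $x$ good and $u\in A_x$. There are $P\le18mg$ of them, and every relevant $P_w$ passes through $g$ of them. Since $g>m^3/2>72m^2$, we have $g>2\sqrt{mP}$. List decoding gives the required list. ∎

**Lemma 9.** *Given $w$ and any restriction $\rho$, the number $I_w(\rho)$ is computable in time polynomial in $m$.*

*Proof.* It suffices to count the agreeing members of $T_w$ for each $k$. The selectors and condition 1 are checked directly. The number of agreeing control strings with $k$ twos is zero or a binomial coefficient.

The bits of the secret are $\mathbb F_2$-linear in the share bits. Split the condition that the secret is less than $\omega_k$ according to the first bit at which the two numbers differ. This gives at most $\lambda M$ affine systems with disjoint solution sets. Condition 4 and agreement with $\rho$ add affine equations, possibly inconsistent, on the share and balance bits. Gaussian elimination counts the solutions of each system. ∎

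**Proof of part 1.** Evaluation is covered by Lemma 6. By linearity,

$$\phi_f(q_L)=\phi_f(q_\varnothing)+\sum_{w\in L}\phi_f(h_w),$$

and the first term is tractable. Levels with $n+m>|D|$ contribute nothing to the sum. At each remaining level with $f\in V$, consider the two restrictions in (3). A light restriction contributes zero by Lemma 7. For a heavy one, compute the list of Lemma 8, keep its words that belong to $L$, and apply Lemma 9. ∎

#### Recovering the count

**Lemma 10.** *The sum $\kappa=\sum_{S\subseteq V}h_w(S)$ depends only on the level, is computable in time polynomial in $m$, and is nonzero.*

*Proof.* Put $\alpha=J+M$ and $\beta=J'$. The count in Lemma 7, with nothing touched, gives

$$\kappa=|G|^r2^{B-1}\sum_{k=0}^M(-1)^k\binom Mk\omega_k.$$

Now $\binom Mk\omega_k=M!\binom{\alpha}{M-k}\binom{\beta}{k}$. So the sum over $k$ equals $(-1)^MM!\,\gamma_M$, where

$$\Gamma(\tau)=\sum_i\gamma_i\tau^i=(1-\tau)^\alpha(1+\tau)^\beta.$$

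The identity $(1-\tau^2)\Gamma'=\big(\beta-\alpha-(\alpha+\beta)\tau\big)\Gamma$ yields

$$(i+1)\gamma_{i+1}=(\beta-\alpha)\gamma_i-(\alpha+\beta-i+1)\gamma_{i-1}\qquad(i\ge1).$$

Our parameters satisfy

$$\beta-\alpha=\tfrac32n+2m-M\ge n,\qquad\alpha+\beta=N+2r\le5n,\qquad M\le n/20.$$

We claim that $i\gamma_i\ge\frac n2\gamma_{i-1}>0$ for $1\le i\le M$. This holds for $i=1$, as $\gamma_0=1$ and $\gamma_1=\beta-\alpha$. If it holds for some $i<M$, then

$$(i+1)\gamma_{i+1}\ge n\gamma_i-5n\cdot\frac{2i}{n}\gamma_i\ge\frac n2\gamma_i>0.$$

Hence $\gamma_M>0$. ∎

**Proof of part 2.** Let $\ell$ be the level of $m$, and assume $|\pi|\le m$. Form a database $D$ from $s'_1,\dots,s'_{\ell-1},s_\ell$ and all level-$\ell$ cell facts. For each $i\le|\pi|$, delete the fact $c_{1-\pi_i}$ of register cell $i$. The size of $D$ is polynomial in $m$.

If $w\in\{0,1\}^m$ extends $\pi$, all members of $T_w$ are subsets of $D$. Otherwise none is. Perturbations at other levels vanish on subsets of $D$. Therefore

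$$\sum_{S\subseteq D}q_L(S)-\sum_{S\subseteq D}q_\varnothing(S)=\kappa\cdot\#\{w\in L\cap\{0,1\}^m:\ w\text{ extends }\pi\}.$$

The first sum is one call to $\mathrm{MC}(q_L)$, and the second is tractable. Lemma 10 allows us to divide by $\kappa$. ∎

### B.3 Proof of Corollary 4

(a) Let $L$ consist of the words $\pi\sigma$ with $|\pi|=|\sigma|$, where $\pi$ is a padded encoding of a CNF formula and $\sigma$ is a satisfying assignment followed by zeros. Since $L\in\mathrm P$, Theorem 3 makes $q_L$ and $\mathrm{Shapley}(q_L)$ tractable. It also reduces #SAT to $\mathrm{MC}(q_L)$.

Taking all probabilities to be $1/2$ gives $\mathrm{MC}(q_L)\le\mathrm{PQE}(q_L)$. With no exogenous facts, the model count of $D$ is twice that of $D\setminus f$ plus the Banzhaf value of $f$ in $D$. Deleting facts one at a time gives $\mathrm{MC}(q_L)\le\mathrm{Banzhaf}(q_L)$.

(b) Enumerate the clocked polynomial-time oracle machines and build $L$ in stages. At stage $i$, choose $m\in\{4^8,4^9,\dots\}$ larger than all lengths previously chosen or queried, and such that $2^m$ exceeds the running time of machine $i$ on $1^m$. Run that machine with the current finite $L$. If it rejects, add to $L$ the first word of length $m$ that it did not query.

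The resulting $L$ is decidable, and hence so is $q_L$. No polynomial-time machine with oracle $L$ decides, for all these lengths $m$, whether $L$ has a word of length $m$. By Theorem 3, a reduction from $\mathrm{MC}(q_L)$ to $\mathrm{Shapley}(q_L)$ would give such a machine. So would a reduction from $\mathrm{PQE}(q_L)$. ∎

### B.4 Proof of Theorem 5

By (1), only $\mathrm{FGMC}(q)\le\mathrm{Shapley}(q)$ needs proof. Fix an input $D$ with $d$ endogenous facts. For a set $Y$ of new facts, let $a_Y(t)$ be the probability of $q$ when $D_{\rm ex}\cup Y$ is present and each fact of $D_{\rm en}$ is kept with probability $t$. This polynomial has degree at most $d$ and integer coefficients of $O(d)$ bits. The required counts are the coordinates of $a_\varnothing$ in the basis $t^k(1-t)^{d-k}$.

Call further new facts $g_1,g_2,\dots$ *interchangeable over $Y$* if, for every $S\subseteq D$, the value $q(S\cup Y\cup H)$ depends on $H\subseteq\{g_1,g_2,\dots\}$ only through $|H|$. Write $a_s=a_{Y\cup\{g_1,\dots,g_s\}}$.

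**Lemma 11.** *For interchangeable facts, $a_s$ is computable from $a_{s+1},\dots,a_{s+d+1}$ in polynomial time with a Shapley oracle.*

*Proof.* For $0\le j\le d$, make $D_{\rm ex}\cup Y\cup\{g_1,\dots,g_s\}$ exogenous and $D_{\rm en}\cup\{g_{s+1},\dots,g_{s+j+1}\}$ endogenous. A Shapley value is the integral over $t\in[0,1]$ of the expected marginal contribution when the other players are present independently with probability $t$ (Owen, 1972). With $\Delta a_s=a_{s+1}-a_s$, the value of $g_{s+1}$ is therefore

$$\int_0^1(1+t\Delta)^j\Delta a_s(t)\,dt=\sum_{i=0}^j\binom ji\int_0^1t^i\,\Delta^{i+1}a_s(t)\,dt.$$

This triangular system gives the integrals on the right for $0\le i\le d$. Each $\Delta^{i+1}a_s$ is $\pm a_s$ plus a known polynomial. We thus obtain the moments $\int_0^1t^ia_s(t)\,dt$ for $0\le i\le d$. They determine $a_s$, because the Hilbert matrix is invertible. ∎

Let $C$ be the finite set in the definition of genericity. There are only constantly many facts whose constants all lie in $C$. By conditioning on them, we may assume that those in $D$ form an exogenous set $D_C$.

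If no satisfying database has exactly $D_C$ as its set of such facts, then $a_\varnothing=0$. Otherwise fix a satisfying database $D_C\cup\{f_1,\dots,f_c\}$ in which each $f_i$ has a constant outside $C$. These finitely many choices depend only on $q$ and $D_C$, and are built into the algorithm.

Make copies of $\{f_1,\dots,f_c\}$, renaming the constants outside $C$ to fresh ones in each copy. For $k_1\ge\dots\ge k_i$, let $Y(k_1,\dots,k_i)$ contain the first $k_j$ copies of $f_j$, for every $j\le i$. We show by downward induction on $i$ how to compute $a_{Y(k_1,\dots,k_i)}$ whenever $k_i>(c-i)(d+1)$. For $i=0$, the condition is empty and $Y=\varnothing$.

For $i=c$, a complete copy is present, so the polynomial is 1 by monotonicity.

For $i<c$, the first $(c-i)(d+1)$ copies of $f_{i+1}$ are interchangeable over $Y=Y(k_1,\dots,k_i)$. Indeed, permuting the corresponding copies fixes $C$ and every fact of $D$, and preserves $Y$. The induction hypothesis gives $a_s$ for the $d+1$ values

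$$(c-i-1)(d+1)<s\le(c-i)(d+1).$$

Repeated use of Lemma 11 then gives $a_0=a_Y$.

The recursion has constant depth $c$ and branching factor $d+1$, and all its databases have polynomial size. It therefore computes $a_\varnothing$ in polynomial time. ∎
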